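# Making Determinate Clauses Local by Splitting Literals

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen proved that clauses of constant "locality" are pac-learnable, and that they can express every determinate clause of constant depth. The second result takes up most of his argument. We give a shorter proof of it, based on a single operation: when a literal passes its outputs to two other literals, duplicate it. We take a longest clause in a suitable class and observe that the operation cannot apply to it, which forces the clause to be local. The proof gives Cohen's bounds on locality and size, and a closer count gives the best possible locality.

## Introduction

A basic question in inductive logic programming is which classes of clauses can be learned efficiently. Nonrecursive determinate clauses of constant depth [Muggleton and Feng, 1992] are pac-learnable [Džeroski *et al.*, 1992], whereas dropping either determinacy or the depth bound leads to hard problems [Cohen, 1993; Kietz, 1993]. Cohen [1994] nevertheless found a larger learnable class, the clauses of constant locality. Its learnability follows quickly from Valiant's [1984] algorithm for monomials. The main work lies in showing that every constant-depth determinate clause has a local equivalent of comparable size.

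The only earlier proof of this that we know is Cohen's. For each literal he makes a private copy of all the literals on which it depends. One lemma bounds the size of these copies, and two more prove the two inclusions between the old and new extensions. The harder inclusion rests on two further claims, which are only sketched: that the whole new clause is determinate, and that all copies of a variable receive the same value. These need care, because a literal may owe its determinacy to earlier literals that were not copied along with it. (Our comparison is with the 1994 text. We have not consulted the journal treatment [Cohen, 1995].)

In this paper we copy just one literal, and put the copy directly after the original. That the two receive the same values is then simply the definition of determinacy. An extremal choice replaces the global construction, so there are no families of copies to reconcile and no separate inclusions to prove.

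The ingredients have clear precedents. The dependency relation between literals, the use of renamed copies, and the geometric sum are Cohen's. Duplicating gates is the standard way to turn a circuit into a formula (see, *e.g.*, Wegener [1987]). That single-valued relations commute with copying is a familiar law of the calculus of relations [Carboni and Walters, 1987; Bonchi *et al.*, 2017]. No result from these sources is assumed below.

## Formal Preliminaries

### Logic Programs

A *literal* is a predicate symbol applied to variables, and a *fact* is a predicate symbol applied to constants. Each predicate has a fixed arity. A *database* $DB$ is a finite set of facts. For $a\ge1$, $a$-$\mathcal{DB}$ is the class of databases whose facts have arity at most $a$.

A *clause* $C$ has the form $A\leftarrow B_1,\ldots,B_r$, and its *size* is $r$. Body literals are distinguished by position. The *prefixes* of $C$ are the clauses $A\leftarrow B_1,\ldots,B_i$ for $0\le i\le r$. Substitutions act on the right, so $\rho\theta$ means $\rho$ followed by $\theta$.

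Fix $DB$ and a *domain* of possible examples, which is the set of all facts unless a smaller one is specified. A *solution* of $C$ for an example $e$ is an assignment $\theta$ of constants to the variables of $C$ such that $A\theta=e$ and every $B_i\theta$ is in $DB$. The *extension* $ext(C,DB)$ consists of $DB$ and the examples for which $C$ has a solution. Clauses with the same extension are *equivalent*. We write $\bot$ for a clause $A\leftarrow q$, where $q$ is a predicate of arity zero that does not occur in $DB$. Its extension is $DB$.

### Pac-learnability for Clauses

A learner receives $DB$, parameters $\epsilon,\delta\in(0,1)$, and examples of arity at most $n_e$. The examples are drawn independently from an arbitrary distribution and labeled by membership in $ext(C,DB)$, where $C$ is an unknown target clause.

A class of clauses is *uniformly pac-learnable* over $a$-$\mathcal{DB}$ if one polynomial-time learner does the following for every such database and every target in the class. From any sample of at least some size polynomial in $1/\epsilon$, $1/\delta$, $n_e$, $|DB|$ and the size of $C$, it produces a clause of the class whose error exceeds $\epsilon$ with probability less than $\delta$.

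### Determinacy and Depth

A variable of $B_i$ is an *input* of $B_i$ if it occurs earlier in the clause, and an *output* otherwise. Head variables have *depth* zero. The outputs of $B_i$ have depth one more than the largest depth of its inputs, or depth one if it has no inputs. In a *depth-$d$* clause, all variables have depth at most $d$.

A clause is *determinate* if each solution of a prefix extends in at most one way to a solution of the next prefix. Since an example fixes the head variables, this is the same as saying that *each prefix has at most one solution for each example*.

## The Locality Constraint

A variable is *free* if it does not occur in the head. Join two body literals when they share a free variable. The *locale* of a free variable is the connected component in which it occurs. A clause is *$k$-local* if no locale has more than $k$ literals.

By the *parts* of a body we mean its locales and its individual literals without free variables. Once the head is bound, the parts can be satisfied independently.

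## Formal Results

### Learnability of Local Clauses

We include the learning result for completeness. The argument is Cohen's, with the counting bound of Blumer *et al.* [1987]. The one change is that we do not assume an equality predicate in the database.

**Theorem 1** [Cohen, 1994] *For fixed $k$ and $a$, the $k$-local clauses are uniformly pac-learnable over $a$-$\mathcal{DB}$.*

**Proof:** Let $P$ be the set of positive examples outside $DB$. If $P$ is empty, output $\bot$. Otherwise its members have the form $h(c_1,\ldots,c_n)$, where $h$ is the head predicate of the target.

A *test* is either an equation $X_i=X_j$, or a conjunction of at most $\max(k,1)$ literals over the predicates of $DB$ and the variables $X_1,\ldots,X_n,Y_1,\ldots,Y_{ak}$. An example *passes* the test if the test can be satisfied with each $X_i=c_i$. The number $p$ of tests is polynomial in $n$ and $|DB|$. Each can be evaluated in polynomial time, by trying all matchings of its literals to facts.

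Any set of tests is expressed by a $k$-local clause with head $h(X_1,\ldots,X_n)$: concatenate the conjunctions, with their $Y$'s renamed apart, and identify head variables as the equations require. Conversely, the target is expressed by a set of tests, namely its parts and the equations among its head arguments.

Output the clause for the set of all tests passed by every member of $P$. This set includes the tests of the target, so the output agrees with the sample. For a given target there are at most $2^p+1$ possible outputs. The probability that one of them has error above $\epsilon$ and yet agrees with $m$ examples is at most $(2^p+1)(1-\epsilon)^m$. This is less than $\delta$ when $m\ge(p+1+\ln(1/\delta))/\epsilon$. ■

### The Expressive Power of Local Clauses

We now come to the main theorem. Figure 1 shows the operation used in its proof.

**Theorem 2** [Cohen, 1994] *Let $DB\in a$-$\mathcal{DB}$, let $C$ be a depth-$d$ determinate clause of size $r$, and let $k=a^{d+1}$. Then $C$ is equivalent to a $k$-local clause of size at most $kr$.*

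**Proof:** Assume that $a\ge2$ and that all body literals have arity at most $a$. The degenerate cases are treated at the end.

Say that one body literal *feeds* another if an output of the first is an input of the second. A *sink* is a body literal that feeds nothing. Its *cone* consists of itself and all literals joined to it by a chain in which each literal feeds the next. Feeding runs from left to right, so the cones cover the body. A literal is fed by at most $a$ others. In a depth-$d$ clause a chain has at most $d$ steps, since the variables passed along it have positive, strictly increasing depths. Hence

$$\text{every cone has at most } 1+a+\cdots+a^d\le k \text{ literals.}\tag{1}$$

Consider the depth-$d$ determinate clauses that are equivalent to $C$, use only its body predicates, and have at most $r$ sinks. The clause $C$ is one of them, and by (1) each has size at most $kr$. **Let $C'$ be a longest one.**

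Suppose that a literal $B$ of $C'$ feeds two different literals $E$ and $F$. Let $\rho$ rename the outputs of $B$ to fresh variables, and *split* $B$:

> insert $B\rho$ immediately after $B$, and replace $E$ by $E\rho$.

Each fresh variable has the depth of its original, and no other depth changes. No sink is created, since $B\rho$ feeds $E\rho$, $B$ still feeds $F$, and every other literal still feeds what it did before.

Let $\theta$ be a solution, for an example $e$, of a new prefix that includes $B\rho$. Both $\theta$ and $\rho\theta$ restrict to solutions for $e$ of the prefix of $C'$ ending at $B$. By determinacy,

$$Y\rho\theta=Y\theta\quad\text{for every output } Y \text{ of } B.$$

So the solutions of this new prefix are exactly those of the corresponding old prefix, with each fresh variable given the value of its original. Shorter prefixes are unchanged. The new clause is therefore determinate and equivalent to $C$. It is also longer than $C'$, a contradiction.

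Thus each literal of $C'$ feeds at most one other, and so the cones are disjoint. A free variable occurs only in the literal that outputs it and possibly in the literal which that one feeds, and these lie in the same cone. Every locale therefore lies within a cone, and $C'$ is $k$-local by (1).

For the degenerate cases, note that if the body cannot be satisfied in $DB$, we may take $C'=\bot$. This covers literals of arity greater than $a$. If $a=1$ and the body can be satisfied, the literals with a free variable contain no head variable, and deleting them leaves an equivalent $0$-local clause. ■

---

**The given clause** is determinate, with depth 2 and two sinks.

    lucky(X) ← boss(X,Y), office(Y,Z), large(Z), quiet(Z).

**Split** `office(Y,Z)`, which feeds both sinks.

    lucky(X) ← boss(X,Y), office(Y,Z), office(Y,Z'),
               large(Z), quiet(Z').

**Split** `boss(X,Y)`, which now feeds two literals.

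    lucky(X) ← boss(X,Y), boss(X,Y'), office(Y,Z), office(Y',Z'),
               large(Z), quiet(Z').

*Figure 1: Splitting literals until the cones are disjoint*

---

The proof also gives an algorithm: starting from $C$, split literals in any order. This stops within $kr$ steps and never consults the database.

For $a\ge2$ the inclusion of languages is strict, as Cohen's example $parent(X)\leftarrow child(X,Y)$ shows. Take $DB=\{child(u,v),child(u,w)\}$. A determinate equivalent would have a unique solution for $parent(u)$, which exchanging $v$ and $w$ must therefore leave unchanged. Every fact of $DB$ contains $v$ or $w$, so the body would be empty. The clause would then wrongly cover $parent(v)$.

### The Best Possible Locality

The proof above is complete, but its count can be sharpened. For $a\ge2$ and $d\ge1$, put

$$K=1+a\sum_{i=0}^{d-1}(a-1)^i .$$

For binary predicates $K=2d+1$, compared with $k=2^{d+1}$.

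**Theorem 3** *For $a\ge2$ and $d\ge1$, Theorem 2 holds with $K$ in place of $k$. No smaller locality suffices, even with no limit on size.*

**Proof:** A literal other than a sink has an output, and so is fed by at most $a-1$ others. This replaces the bound in (1) by $K$.

The lower bound uses parity constraints in the manner of Tseitin [1968]. Build a clause $T$ whose body is a tree of $K$ literals of arity $a$, each with its own predicate. Start from a sink with $a$ distinct input variables. For each input of a literal at distance less than $d$ from the sink, add a literal with that variable as its output and $a-1$ new variables as its inputs. The inputs at distance $d$ are the arguments of the head, which has a new predicate. Order the body by decreasing distance from the sink. Then $T$ has depth $d$.

Let $DB$ contain two kinds of facts:

- the body literals of $T$, with each variable $V$ replaced by its own constant $c_V\notin\{0,1\}$;
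- all tuples over $\{0,1\}$ of odd sum for the sink's predicate, and all those of even sum for every other body predicate.

The inputs of each non-sink literal determine its output, so $T$ is determinate. Let $e$ be the head with each $V$ replaced by $c_V$, and let $e_0$ be the head with all arguments $0$. Then $T$ covers $e$. It does not cover $e_0$, for which all variables are forced to be $0$ and the sink fails.

For a body literal $B$ of $T$, define a map $g_B$ on constants. It fixes $0$ and $1$. It sends $c_V$ to $1$ if $V$ is output by a literal on the path from $B$ to the sink (including $B$), and to $0$ otherwise. Apart from $B$, a literal off the path then receives no 1's, the sink receives one, and any other literal on the path receives two. So $g_B$ carries into $DB$ every fact of $DB$ whose predicate is not that of $B$. It also carries $e$ to $e_0$.

Now suppose a $(K-1)$-local clause has a solution $\theta$ for $e$. Each part of its body omits the predicate of some $B$, and so is also satisfied by $\theta$ followed by $g_B$, which binds the head to $e_0$. The parts are independent, so the clause covers $e_0$ and is not equivalent to $T$. ■

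## Conclusions

Theorems 1 and 2 together recover Cohen's result that constant-locality clauses are a pac-learnable generalization of constant-depth determinate clauses. The simplification offered here is in Theorem 2, where determinacy is used only to compare a literal with the copy beside it. One count of cones then shows that a longest clause exists, that it is small, and that it is local.

The locality obtained in this way is optimal. We have not determined whether the accompanying increase in size is also necessary.
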